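\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsthm, amsmath, amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\mes}{mes}

\title{\bf Lifetime of the Fading Mode of a Neurooscillator with Several Incommensurate Drivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuron described by the generalized Hutchinson equation with a large parameter $\lambda$ and driven by one periodic neuron can fade: it fires a bounded number of spikes and falls silent. We ask what happens to this mode when there are $r\geqslant2$ drivers with rationally independent frequencies. The total input is assumed balanced and nondegenerate. For the limiting relay equation we find the sharp threshold of the feedback strength, independent of the delay, below which an open set of solutions fires forever. For the smooth equation below this threshold we assume inhibitory feedback and negative drift, and we choose the periods and phases at random, with a density, among those for which the relay solution does not fade. We prove that the last spike then occurs at a time of order $\lambda^{1-1/r}$ in probability. For two drivers the number of spikes has order $\ln\lambda\,\ln\ln\lambda$. Under a further explicit bound on the feedback it is asymptotic in probability to $\frac{3}{2\pi^2}\ln\lambda\,\ln\ln\lambda$.
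\end{abstract}

\bigskip
\textbf{Keywords:} delay-differential equation, generalized Hutchinson equation, fading neurooscillator, large parameter, quasiperiodic input, continued fractions.

\section{Introduction}

Delay equations with a large parameter are useful phenomenological models of nerve cells, because their spiking solutions can be computed asymptotically \cite{Kasch,umn}. The model of a single cell used here is the generalized Hutchinson equation
\begin{equation}\label{hutch}
\dot u=\lambda f_\alpha(u(t-1))u,\qquad \lambda\gg1,
\end{equation}
for the membrane potential $u>0$. The function $f_\alpha$ is smooth, and
\begin{equation}\label{cond_f}
f_\alpha(0)=1,\qquad f_\alpha(+\infty)=-\alpha<0,\qquad f_\alpha'(u),\ uf_\alpha''(u)=O(u^{-2})\ \text{ as } u\to+\infty .
\end{equation}
Put $t^*=(1+\alpha)/\alpha$ and $T^*=(1+\alpha)^2/\alpha$. Let $x^*$ be the $T^*$-periodic function equal to $t$ on $[-\alpha,1]$ and to $-\alpha(t-t^*)$ on $[1,t^*+1]$. It was shown in \cite{hutch} (see also \cite[formula (8)]{PZ}) that (\ref{hutch}) has a stable cycle $\exp(\lambda x^*_\lambda(t))$ of period $T^*+O(e^{-c\lambda})$, where $c>0$. It satisfies $x^*_\lambda=x^*+O(1/\lambda)$ on bounded intervals, and for a certain constant $d_0$
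\begin{equation}\label{cycle}
x^*_\lambda(t)=\begin{cases}
t+O(e^{-c\lambda})&\text{near } t=0,\\
-\alpha(t-t^*)+d_0/\lambda+O(e^{-c\lambda})&\text{near } t=t^*.
\end{cases}
\end{equation}

The works \cite{perc,Zel} deal with a relay neuron that receives such a periodic signal. They establish the fading mode: the response fires $n$ equal spikes, then several smaller ones, and then stays below the firing threshold. Preobrazhenskaia and Zelenova \cite{PZ} proved that the smooth equation has this mode as well, provided a certain drift constant is negative. There the number of spikes and the time of the last spike remain bounded as $\lambda\to+\infty$. Their mechanism uses periodicity. The response fires in every period, so $n$ spikes accumulate before the delayed inhibition begins, and their joint effect silences the neuron.

A nerve cell usually has several inputs, and relay neurons already serve as elements of a perceptron in \cite{perc}. The inputs need not have a common period. Does the neuron still fade in that case, and if so, when and after how many spikes? We have not found this question in the literature. Almost periodic inputs have been studied for integrate-and-fire neurons \cite{MS}, but that work concerns sustained firing.

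With incommensurate drivers, late spikes occur only when the spikes of all drivers end almost simultaneously. Such events are rare, so inhibition cannot accumulate, and each spike merely makes the neuron wait for a more precise coincidence. This leads to a shrinking target problem for a translation of the torus. In the usual form of that problem the target is prescribed \cite{DF}, whereas here it shrinks in response to being hit. We use several classical ideas: the bound on filling times through the dual lattice (cf.\ \cite{BBB}), the description of inhomogeneous approximations by continued fractions \cite{Sos}, Khinchin's law for sums of partial quotients \cite{Kh35}, and singular vectors \cite{Mosh}.

Our aim is to answer the question for both versions of the model. The relay equation is treated in Theorem~\ref{th_relay} and the smooth equation in Theorem~\ref{th_main}.

\section{Formulation of the problem}

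For $r\geqslant2$ we study the system
$$
\begin{cases}
\dot u_i=\lambda f_{\alpha_i}(u_i(t-h_i))u_i,\qquad i=1,\dots,r,\\
\dot v=\lambda\Big(f_\beta(v(t-h))+\sum_{i=1}^r g_i(u_i)\Big)v .
\end{cases}
$$
All delays are positive, and $f_{\alpha_i}$, $f_\beta$ satisfy (\ref{cond_f}). As in \cite{PZ}, each $g_i$ is smooth, $g_i(0)=-\eta_i<0$, $g_i(+\infty)=\xi_i>0$, and its derivatives decay as in (\ref{cond_f}). Each driver moves along its cycle:
$$
u_i=e^{\lambda x_{i,\lambda}},\qquad x_{i,\lambda}(t)=h_i\,x^*_{\lambda h_i}\big(t^*+(t-\theta_i)/h_i\big)\quad\text{with }\alpha=\alpha_i .
$$
The limit $x_i$ of $x_{i,\lambda}$ has period $T_i=h_i(1+\alpha_i)^2/\alpha_i$, and its intervals of positivity end at the times $\theta_i+T_i\Z$. We regard the periods $T=(T_i)$ and the phases $\theta=(\theta_i)$, $\theta_i>0$, as free parameters.

In the variable $y=\lambda^{-1}\ln v$ the response obeys
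\begin{equation}\label{eq_y}
\dot y=f_\beta(e^{\lambda y(t-h)})+\sum_{i=1}^r g_i(e^{\lambda x_{i,\lambda}(t)}).
\end{equation}
The initial functions are those of \cite{PZ}:
\begin{equation}\label{init}
\varphi\in C[-h,0],\qquad \varphi<0,\qquad \varphi(0)=-d .
\end{equation}

Set
$$
b=1+\beta,\qquad \bar G_i=\frac{\xi_i-\alpha_i\eta_i}{1+\alpha_i},\qquad B_i=\frac{\xi_i+\eta_i}{1+\alpha_i},\qquad A_i=\alpha_iB_i .
$$
Let $\mathcal S$ be the set of the numbers $\sum_{i\in I}A_i-\sum_{i\notin I}B_i$, where $I\subset\{1,\dots,r\}$. Throughout the paper we assume that
\begin{equation}\label{balance}
1+\sum_{i=1}^r\bar G_i=0,\qquad 0\notin\mathcal S,\qquad b\notin\mathcal S,
\end{equation}
\begin{equation}\label{indep}
1/T_1,\dots,1/T_r\ \text{ are linearly independent over }\mathbb Q .
\end{equation}
The equality in (\ref{balance}) says that the input is balanced. For $r=1$ it is the condition $\eta=1+(1+\xi)/\alpha$ of \cite{PZ}. The other two conditions in (\ref{balance}) exclude horizontal pieces of the limiting solutions.

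The neuron fires when $v>1$, that is, when $y>0$. We divide time into the \emph{cycles} $J_k=[t_k,t_{k+1})$, where $t_k=\theta_1+(k-\frac12)T_1$. A cycle is \emph{active} if $y>0$ somewhere in it, and \emph{silent} otherwise. The quantities to be found are the lifetime and the number of spikes,
$$
L_\lambda=\sup\{t:\ y(t)>0\},\qquad N_\lambda=\#\{k:\ J_k\text{ is active}\}.
$$
Counting cycles prevents ripples on one peak from being counted as separate spikes.

\section{Main result}

The limit of (\ref{eq_y}) as $\lambda\to+\infty$ is the relay equation
\begin{equation}\label{eq_relay}
\dot y=F(y(t-h))+\sum_{i=1}^r G_i(x_i(t)).
\end{equation}
Here $F=1$, $G_i=-\eta_i$ for nonpositive arguments, and $F=-\beta$, $G_i=\xi_i$ for positive ones. Its solution depends on the initial function (\ref{init}) only through $d$. We say that it \emph{fades} if $y(t)\leqslant0$ for all large $t$.

The input is described by the quasiperiodic function
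$$
D(t)=\sum_{i=1}^r D_i(t),\qquad D_i(t)=\min_{j\in\Z}\ell_i(t-\theta_i-jT_i),\qquad \ell_i(s)=\max\{-A_is,\,B_is\}.
$$
Indeed, $G_i(x_i)=\bar G_i-\dot D_i$. Until the feedback begins we have $y(t)=D(0)-d-D(t)$, so the relay neuron can fire only if $d<D(0)$.

Let $s_+$ be the least positive element of $\mathcal S$, and $-s_-$ its greatest negative element. We measure the strength of the feedback by
\begin{equation}\label{kappa}
\kappa=\frac{b}{\max\limits_{0\leqslant\sigma\leqslant1}\sum_{i=1}^r\min\{\sigma A_i,(1-\sigma)B_i\}},\qquad K=b\Big(\frac1{s_+}+\frac1{s_-}\Big).
\end{equation}
If all $\alpha_i$ equal $\alpha$, then $\kappa=(1+\alpha)(1+\beta)/(1+\sum\xi_i)$. For one driver the restriction on $\beta$ in \cite{Zel,PZ} therefore reads $n\kappa>1$, where $n$ is roughly the number of periods in the delay. It holds for any $\beta$ once the delay is long enough. For several drivers the threshold does not involve the delay.

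\begin{theorem}\label{th_relay}
Assume (\ref{balance}) and (\ref{indep}). Let $E$ be the set of pairs $(\theta,d)$ for which the solution of (\ref{eq_relay}), (\ref{init}) does not fade.

{\rm(a)} If $\kappa<1$, then $E$ is open. It contains all pairs with $0<D(0)-d<a_*$, where $a_*>0$ does not depend on $\theta$. One can take $a_*=+\infty$ if $b\lceil h/T_i\rceil(1/A_i+1/B_i)\leqslant1/4$ for some $i$.

{\rm(b)} If $\kappa>1$, then $E$ has no interior points.

{\rm(c)} If $r\geqslant3$, there are periods satisfying (\ref{indep}) for which $E$ has positive Lebesgue measure whatever the value of $\kappa$.
\end{theorem}

Part (c) shows that the conclusion of (b) cannot in general be replaced by $\mes E=0$.

For the smooth equation we need the drift constant of \cite{PZ} for each driver:
$$
\Psi_i=g_i-\bar G_i+B_if_{\alpha_i},\qquad d_{*,i}=\frac{1+\alpha_i}{\alpha_i}\int_0^{+\infty}\frac{\Psi_i(u)}{u}\,du,\qquad d_*=\sum_{i=1}^r\frac{d_{*,i}}{T_i}.
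$$
The integrals converge because $\Psi_i(u)=O(u)$ at zero and $\Psi_i(u)=O(1/u)$ at infinity. We assume inhibitory feedback and negative drift:
\begin{equation}\label{drift}
f_\beta\leqslant1,\qquad d_{*,i}<0\quad(i=1,\dots,r).
\end{equation}

\begin{theorem}\label{th_main}
Assume (\ref{balance}), (\ref{drift}) and $\kappa<1$, and fix an initial function (\ref{init}). Let $(T,\theta)$ be random, with a probability density concentrated on the set where the relay solution does not fade. Then the solution of (\ref{eq_y}) has the following properties.

{\rm(a)} Its lifetime has order $\lambda^{1-1/r}$:
$$
\lim_{R\to+\infty}\ \liminf_{\lambda\to+\infty}\ \mathsf P\big(R^{-1}\lambda^{1-1/r}\leqslant L_\lambda\leqslant R\lambda^{1-1/r}\big)=1 .
$$

{\rm(b)} If $r=2$, then $N_\lambda$ has order $\ln\lambda\,\ln\ln\lambda$ in the same sense. If in addition $K\leqslant1$, then
$$
\frac{N_\lambda}{\ln\lambda\,\ln\ln\lambda}\longrightarrow\frac{3}{2\pi^2}\quad\text{in probability as }\lambda\to+\infty .
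$$
\end{theorem}

By Theorem~\ref{th_relay}(a), the set of admissible $(T,\theta)$ has positive measure for every $d$. Condition (\ref{indep}) holds almost surely.

As an example, take the nonlinearities proposed in \cite{PZ},
$$
f_\alpha(u)=\frac{\alpha(1-u)}{\alpha+u},\qquad g_i(u)=\frac{\xi_i(u-\eta_i)}{u+\xi_i}.
$$
For them $d_{*,i}=(1+1/\alpha_i)(\xi_i+\eta_i)\ln(\alpha_i/\xi_i)$. Let $r=2$, $\alpha_1=\alpha_2=\beta=1$, $\xi_1=2$, $\xi_2=16$ and $\eta_i=\xi_i+1$. Then (\ref{balance}) and (\ref{drift}) hold, $\kappa=4/19$ and $K=2/7$. All of Theorem~\ref{th_main} applies to any density on the set $\{T_2\geqslant h,\ D(0)>d\}$.

The proofs begin with the decomposition $y=p+q$ of \cite{PZ}. It yields a decreasing quantity, the level, which obeys a scalar recurrence driven by a translation of the torus. Without drift the level at time $t$ would be about $t^{-1/(r-1)}$, while the drift lowers it by about $t/\lambda$. These two sizes meet at $t=\lambda^{1-1/r}$. For $r=2$ the number of spikes turns out to be a weighted sum of the partial quotients of $T_1/T_2$ (Theorem~\ref{th_count}).

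\section{Proof of Theorems \ref{th_relay} and \ref{th_main}}

The relay equation is included as the case $\lambda=\infty$, $1/\lambda=0$. For finite $\lambda$ we assume (\ref{drift}) and take $\lambda$ large. Positive constants $C$, $c$ and the constants in $O(\cdot)$ do not depend on $\lambda$, on time or on indices. Unless stated otherwise, they may depend on $T$, $\theta$ and $\varphi$.

\subsection{Separation of the input and the feedback}

For $t\geqslant0$ put
$$
p(t)=-D(0)+\int_0^t\Big(1+\sum_i g_i(u_i(s))\Big)ds,\qquad q=y-p .
$$
In the relay case $p=-D$ by (\ref{balance}).

\begin{lemma}\label{lem_p}
For all $t\geqslant0$ we have $p(t)=-D(t)+d_*t/\lambda+O(1/\lambda+te^{-c\lambda})$.
\end{lemma}

\begin{proof}
Let $I(t)=\int_0^t(g_i(u_i)-\bar G_i)\,ds$. On bounded intervals $|g_i(u_i)-G_i(x_i)|\leqslant Ce^{-\lambda|x_i|}$, so there $I(t)=D_i(0)-D_i(t)+O(1/\lambda)$.

Let $T_{i,\lambda}=T_i+O(e^{-c\lambda})$ be the period of $u_i$. By the equation for $u_i$, the integral of $f_{\alpha_i}(u_i)$ over a period vanishes. Hence $I(T_{i,\lambda})$ equals the integral of $\Psi_i(e^{\lambda x_{i,\lambda}})$ over a period. The function $\Psi_i(e^s)$ is Lipschitz and is $O(e^{-|s|})$. By (\ref{cycle}), $x_{i,\lambda}$ is exponentially close to affine functions with slopes $1$ and $-\alpha_i$ near its two zeros, and elsewhere it is bounded away from zero. Thus $I(T_{i,\lambda})=d_{*,i}/\lambda+O(e^{-c\lambda})$.

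Write $t=jT_{i,\lambda}+t'$ with $0\leqslant t'<T_{i,\lambda}$. Then $I(t)=jI(T_{i,\lambda})+I(t')$ and $D_i(t)=D_i(t')+O(je^{-c\lambda})$. Summation over $i$ gives the claim.
\end{proof}

Define the \emph{level} by $a(t)=q(t+h)+d_*t/\lambda$ for $t\geqslant-h$. The shift by $h$ takes into account the inhibition that has been caused but has not yet arrived. We have
\begin{align}
\dot a(t)&=f_\beta(e^{\lambda y(t)})-1+d_*/\lambda\leqslant d_*/\lambda\leqslant0,\label{a_dot}\\
y(t)&=a(t-h)-D(t)+O(1/\lambda+te^{-c\lambda}),\qquad t\geqslant0.\label{y_a}
\end{align}
In the relay case (\ref{y_a}) has no remainder, and $a=D(0)-d$ on $[-h,0]$. Moreover, $\dot a=-b$ where $y>0$, and $\dot a=0$ elsewhere.

\begin{lemma}\label{lem_basic}
The relay level $a(t)$ is continuous in $(t,T,\theta,d)$, and it is the locally uniform limit of the smooth level as $\lambda\to+\infty$. It satisfies $a(+\infty)\leqslant0$. The relay solution does not fade if and only if $a(t)>0$ for all $t$.
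\end{lemma}

\begin{proof}
By the method of steps, the relay solution is piecewise linear for $t\geqslant0$, with slopes in $\mathcal S\cup(\mathcal S-b)$. These are nonzero, so its zeros are isolated. Dominated convergence on successive intervals of length $h$ gives both continuity and convergence.

By (\ref{indep}) and equidistribution, the set $\{t\geqslant0:D(t)<\rho\}$ has infinite measure for every $\rho>0$. So $a(+\infty)>0$ is impossible. If $a(t')\leqslant0$, then $y\leqslant0$ after time $t'+h$. If $a$ is always positive, it tends to zero and is not eventually constant. In that case $y>0$ at arbitrarily late times.
\end{proof}

\subsection{Reduction to a recurrence}

Put $\Gamma=T_1\Z\times\dots\times T_r\Z$, $\one=(1,\dots,1)$, and $\ell(s)=\sum\ell_i(s_i)$ for $s\in\R^r$. Then $D(t)=\min_{s\in\theta+\Gamma}\ell(t\one-s)$. The set $\{D<\rho_0\}$ is the union of the \emph{windows}
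$$
I_s=\{t:\ \ell(t\one-s)<\rho_0\},\qquad s\in\theta+\Gamma .
$$
We fix $\rho_0\in(0,1]$, independent of $\theta$, with the following properties. Each nonempty window $I_s$ is shorter than $h$ and lies in the cycle centred at $s_1$. Different windows are more than $h+T_1$ apart. The last property holds for small $\rho_0$ because two closer windows would give a nonzero vector of $\Gamma$ within $C\rho_0$ of the segment $\{\tau\one:|\tau|\leqslant h+T_1\}$. By (\ref{indep}), this segment meets the discrete set $\Gamma$ only at zero.

Define
$$
m_k=\inf_{J_k}D,\qquad W_k(a)=\mes\{t\in J_k:D(t)<a\},\qquad \kappa_0=b\Big(\frac1{\sum A_i}+\frac1{\sum B_i}\Big),
$$
and write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem_W}
We have $b\sup_{s\in\R^r}\mes\{t:\ell(t\one-s)<1\}=\kappa$. For $a\leqslant\rho_0$,
\begin{equation}\label{W}
\kappa_0(a-m_k)^+\leqslant bW_k(a)\leqslant\min\{K(a-m_k)^+,\ \kappa a^+\}.
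\end{equation}
\end{lemma}

\begin{proof}
Let $w$ be the supremum. By homogeneity and the minimax theorem,
$$
\frac1w=\min_s\max\{\ell(s),\ell(s+\one)\}=\max_{0\leqslant\sigma\leqslant1}\sum_i\min_{s_i}\big(\sigma\ell_i(s_i)+(1-\sigma)\ell_i(s_i+1)\big).
$$
The inner minimum is attained at $s_i=-1$ or $s_i=0$ and equals $\min\{\sigma A_i,(1-\sigma)B_i\}$. Hence $bw=\kappa$. A cycle contains at most one window, so homogeneity gives $bW_k(a)\leqslant\kappa a^+$.

On a window $D$ is convex. The absolute value of its slope lies in $[s_+,\sum A_i]$ to the left of the minimum, and in $[s_-,\sum B_i]$ to the right. This gives the other two inequalities.
\end{proof}

Using Lemma~\ref{lem_basic}, choose $k_0\geqslant1$ such that
\begin{equation}\label{k0}
t_{k_0}>h\quad\text{and the relay level satisfies}\quad a(t_{k_0}-2h)<\rho_0/2 .
\end{equation}
The same $k_0$ serves for nearby $(\theta,d)$, and the smooth level satisfies the same inequality for large $\lambda$. Put $a_k=a(t_k)$.

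\begin{lemma}\label{lem_rec}
There is $\varepsilon=C/\lambda$ such that for $k_0\leqslant k\leqslant\lambda$
\begin{equation}\label{rec}
a_{k+1}\leqslant a_k<\rho_0/2,\qquad |a_{k+1}-a_k+bW_k(a_k)|\leqslant\varepsilon .
\end{equation}
The cycle $J_k$ is active if $a_k>m_k+\varepsilon$, and silent if $a_k\leqslant m_k-\varepsilon$.
\end{lemma}

\begin{proof}
Let $t_{k_0}-h\leqslant t\leqslant C\lambda$. Outside the windows (\ref{y_a}) gives $y\leqslant-\rho_0/3$, so $\dot a=O(1/\lambda)$ there. Suppose that $J_k$ contains a window $I$, and let $t\in I$. The interval between $t-h$ and $t_k$ has bounded length and meets no window. Therefore
$$
y(t)=a_k-D(t)+O(1/\lambda),\qquad t\in I .
$$
This proves the statement about activity, and also (\ref{rec}) for $\lambda=\infty$. For finite $\lambda$ it implies
$$
|f_\beta(e^{\lambda y(t)})-F(a_k-D(t))|\leqslant Ce^{-\lambda|a_k-D(t)|},\qquad t\in I .
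$$
On $I$ the function $D$ is convex with slopes bounded away from zero, so the right-hand side has integral $O(1/\lambda)$. Integrating (\ref{a_dot}) over $J_k$ gives (\ref{rec}).
\end{proof}

We record two consequences. First, (\ref{W}) shows that
\begin{equation}\label{silent}
a_k-a_{k+1}\leqslant(K+1)\varepsilon\quad\text{if $J_k$ is silent.}
\end{equation}
Second, let $\kappa<1$. Put $\vartheta=1$ if $K\leqslant1$, and $\vartheta=1-\kappa$ otherwise. By (\ref{W}), $a-bW_k(a)\geqslant\min\{a,\vartheta m_k\}$. Induction gives
\begin{equation}\label{lower}
a_k\geqslant\min\Big\{a_{k_0},\ \vartheta\min_{k_0\leqslant i<k}m_i\Big\}-k\varepsilon .
\end{equation}
If the relay solution does not fade, then $a_{k_0}\geqslant c$ for all large $\lambda$, by Lemma~\ref{lem_basic}.

Finally, if $m_k<\rho$ with $\rho$ small, then each $\theta_i-\theta_1-kT_1$ lies within $C\rho$ of $T_i\Z$. Hence, for $\theta$ in a bounded box and all $\rho>0$,
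\begin{equation}\label{target}
\mes\{\theta:\ m_k<\rho\}\leqslant C\rho^{r-1},
\end{equation}
where $C$ is locally uniform in $T$.

\subsection{The relay equation}

We prove Theorem~\ref{th_relay}. Here $\varepsilon=0$.

1. Let $\kappa<1$. Then $a_{k+1}\geqslant(1-\kappa)a_k$ whenever $a_k>0$ and $k\geqslant k_0$. So the solution does not fade if and only if $a_{k_0}>0$, which is an open condition.

Suppose that $0<D(0)-d<a_*:=\rho_0/2$. Then the level changes only in windows. On each window $a(t-h)$ is constant for $t\geqslant0$ and equals the level on entering it. So each window multiplies the level by at least $1-\kappa$, and the level stays positive.

Now assume the last condition in (a), and let $e_j=a(jh)$, so that $e_{-1}=e_0=D(0)-d>0$. Any interval of length $h$ meets $\{D_i<e\}$ in measure at most $e/(4b)$. Since $D\geqslant D_i$, this gives $e_{j+1}\geqslant e_j-e_{j-1}/4$. By induction $e_{j+1}\geqslant e_j/2>0$. Part (a) is proved.

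2. Let $\kappa>1$, and suppose that $E$ has an interior point. Fix its coordinates $d$ and $\theta_1$. Let $(\theta_2,\dots,\theta_r)$ range over a small closed ball $U$ on which no solution fades and (\ref{k0}) holds with one $k_0$. By Dini's theorem, $a_k\to0$ uniformly on $U$.

By Lemma~\ref{lem_W}, there is $s^*$ with $s_1^*=0$ and $b\mes\{t:\ell(t\one-s^*)<1\}>1$. Choose $\sigma_0>0$ such that $\sigma_0|s^*|$ is less than half the radius of $U$. By Kronecker's theorem, for arbitrarily large $k$ there is a phase vector $\theta'$ in the concentric ball of half the radius with $(\theta_1+kT_1)\one\in\theta'+\Gamma$. Take such a $k\geqslant k_0$ with $a_k<\sigma_0$ on $U$.

Along the segment $\theta=\theta'+\sigma s^*$, $0\leqslant\sigma\leqslant\sigma_0$, the continuous function $a_k-\sigma$ changes sign. At a zero, homogeneity gives
$$
bW_k(a_k)=a_k\,b\mes\{t:\ell(t\one-s^*)<1\}>a_k .
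$$
Hence $a_{k+1}<0$. This contradiction proves (b).

3. Let $r\geqslant3$. We use the following case of the theorem of Khinchin and Jarn\'\i k on singular vectors \cite{Kh26,Jar,Mosh}. There are $\omega_2,\dots,\omega_r>0$, rationally independent together with $1$, such that for every large $X$ some integer $1\leqslant Q\leqslant X$ satisfies $\operatorname{dist}(Q\omega_i,\Z)\leqslant X^{-3/4}$ for all $i$.

Choose the periods with $T_1/T_i=\omega_i$. Taking $X=k/2$, we get $|m_k-m_{k-Q}|\leqslant Ck^{-3/4}$. By (\ref{target}) and the Borel--Cantelli lemma, almost every $\theta$ satisfies $m_k\geqslant k^{-2/3}$ for all large $k$. Also, $D$ has no zeros for almost every $\theta$. Fix a phase vector with both properties. Then
$$
\bar m_k:=\min_{1\leqslant i<k}m_i\leqslant(1+o(1))\,m_k .
$$
Put $\nu=\min\{1,1/(4K)\}$, and choose $\nu'\in(0,\nu]$ such that
$$
(1-\kappa_0)^+\big((1+\nu)(1+\nu')-1\big)\leqslant\nu .
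$$
Take $k_0\geqslant2$ with $t_{k_0}>h$ and $\bar m_k\leqslant(1+\nu')m_k$ for all $k\geqslant k_0$. Let $D(0)-d$ be positive and smaller than both $\rho_0/2$ and $\min_{[0,t_{k_0}]}D$. The level is then constant up to time $t_{k_0}$, and (\ref{k0}) holds.

We claim that $0<a_k\leqslant(1+\nu)\bar m_k$ for all $k\geqslant k_0$. This is true for $k=k_0$. If it is true for $k$, then $a_k\leqslant(1+\nu)(1+\nu')m_k\leqslant(1+3\nu)m_k$. By (\ref{W}),
$$
0<\min\{a_k,(1-3K\nu)m_k\}\leqslant a_{k+1}\leqslant m_k+(1-\kappa_0)^+(a_k-m_k)^+\leqslant(1+\nu)m_k .
$$
Together with $a_{k+1}\leqslant a_k$, this gives the claim for $k+1$. So for almost every $\theta$ the set $E$ contains an interval of values of $d$, and (c) follows. \qed

\subsection{The asymptotic behavior of the lifetime}

Let $\mathcal T(\rho)$ be the least number $n$ such that, for every $\theta$, any $n$ consecutive indices include one with $m_k\leqslant\rho$.

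\begin{lemma}\label{lem_fill}
Let $\Pi\subset(0,\infty)^r$ be a compact box. For $0<\rho\leqslant1$ and $x>0$,
$$
\mes\{T\in\Pi:\ \mathcal T(\rho)>x\rho^{1-r}\}\leqslant C_\Pi/x .
$$
\end{lemma}

\begin{proof}
We use the transference theorem \cite[Ch.~XI]{Cas}. There is a constant $C_r$ such that a symmetric convex body $\mathcal B$ satisfies $\mathcal B+\Gamma=\R^r$ whenever $\max_{s\in\mathcal B}\langle s,\zeta\rangle\geqslant C_r$ for every nonzero vector $\zeta$ of the dual lattice.

Take $\mathcal B=[-\tau,\tau]\one+[-c\rho,c\rho]^r$, with $c$ so small that $\ell\leqslant\rho$ on the cube. If $\mathcal B+\Gamma=\R^r$, then every closed time interval of length $2\tau$ contains a point with $D\leqslant\rho$. Otherwise there is $j\in\Z^r$ with
$$
0<|j|\leqslant C/\rho,\qquad \Big|\sum_i j_i/T_i\Big|<C_r/\tau .
$$
For a given $j$, the set of such $T\in\Pi$ has measure at most $C/(\tau|j|)$. The sum over $j$ is at most $C\rho^{1-r}/\tau$. All these constants are uniform on $\Pi$. For large $x$ we take $\tau=c'x\rho^{1-r}$ with $c'$ small, and for bounded $x$ the claim is trivial.
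\end{proof}

We now prove Theorem~\ref{th_main}(a). Put $\Lambda=\lambda^{1-1/r}$, so that $\Lambda/\lambda=\lambda^{-1/r}$. After discarding an event of arbitrarily small probability, we may assume that $(T,\theta)$ lies in a compact box and that the constants depending on $(T,\theta)$ are uniform. Subsets of the box with small Lebesgue measure have small probability.

1. \emph{Upper bound.} Consider the numbers $\varrho_j=2^j\lambda^{-1/r}\leqslant1$, $j\geqslant0$, and let $x\geqslant1$. By Lemma~\ref{lem_fill}, outside a set of measure $C/x$ we have $\mathcal T(\varrho_j)\leqslant x2^{j/2}\varrho_j^{1-r}$ for all these $j$. Then $\sum_j\mathcal T(\varrho_j)\leqslant Cx\Lambda$.

While $a_k>2\varrho_j$, every cycle with $m_k\leqslant\varrho_j$ lowers the level by at least $\kappa_0\varrho_j-\varepsilon\geqslant\kappa_0\varrho_j/2$. So the level passes from $4\varrho_j$ to $2\varrho_j$ in at most $C\mathcal T(\varrho_j)$ cycles. Hence $a(t')\leqslant2\lambda^{-1/r}$ at some time $t'\leqslant Cx\Lambda$. For all $t\geqslant t'+h$, formulas (\ref{a_dot}) and (\ref{y_a}) give
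$$
y(t)\leqslant2\lambda^{-1/r}-|d_*|\frac{t-h-t'}{\lambda}+\frac C\lambda+Cte^{-c\lambda}.
$$
This is negative for $t\geqslant C'x\Lambda$ with a suitable $C'$. Thus $L_\lambda\leqslant C'x\Lambda$.

2. \emph{Lower bound.} Take $x$ large and then $\nu\in(0,1)$ small. Put $\rho=x\lambda^{-1/r}$ and $k_1=\lfloor\nu\Lambda\rfloor$. By Lemma~\ref{lem_fill} and (\ref{target}), outside a set of measure $C(x^{1-r}+\nu x^{r-1})$ we have
$$
\mathcal T(\vartheta\rho/2)\leqslant\Lambda,\qquad m_k\geqslant\rho\quad(1\leqslant k\leqslant k_1).
$$
Suppose that all cycles with $k_1\leqslant k\leqslant k_1+\Lambda$ are silent. By (\ref{lower}) and (\ref{silent}), for these $k$
$$
a_k\geqslant\vartheta\rho-(K+2)\Lambda\varepsilon\geqslant(\vartheta x-C)\lambda^{-1/r}>\vartheta\rho/2+\varepsilon .
$$
But one of these cycles has $m_k\leqslant\vartheta\rho/2$, and it is active by Lemma~\ref{lem_rec}. This contradiction shows that $L_\lambda\geqslant t_{k_1}\geqslant c\nu\Lambda$. \qed

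\subsection{The asymptotic behavior of the number of spikes}

Let $r=2$. Put $\omega=T_1/T_2$, $z=(\theta_1-\theta_2)/T_2$, and
$$
\gamma_+=T_2\min\{A_1,B_2\},\qquad \gamma_-=T_2\min\{A_2,B_1\},
$$
$$
\psi(x)=\max\{\gamma_+x,-\gamma_-x\},\qquad \mu(x)=\min_{i\in\Z}\psi(x+i).
$$
Thus $\mu$ is a $1$-periodic tent function with zeros at the integers. The minimum of $\ell(t\one-s)$ over $t$ is attained at $t=s_1$ or $t=s_2$, and it equals $\psi((s_1-s_2)/T_2)$. So $m_k$ and $\mu(z+k\omega)$ coincide whenever one of them is less than $\rho_0$. From now on we set
$$
m_k=\mu(z+k\omega).
$$
Formula (\ref{W}), Lemma~\ref{lem_rec} and their consequences remain valid.

Let $c_n$ be the partial quotients of $\omega$ and $P_n/Q_n$ its convergents. Recall that $Q_n\omega-P_n$ has sign $(-1)^n$, and that its absolute value lies between $1/(Q_{n+1}+Q_n)$ and $1/Q_{n+1}$. Define
$$
Y_n=\begin{cases}\mu(Q_nz)/\gamma_-,& n\text{ even},\\ \mu(Q_nz)/\gamma_+,& n\text{ odd},\end{cases}\qquad S_n=\sum_{i=1}^n c_{i+1}Y_i .
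$$
Note that $0\leqslant Y_n\leqslant1$. Let $N_\lambda(k)$ be the number of active cycles with index less than $k$. The next statement is deterministic and holds for every irrational $\omega$.

\begin{theorem}\label{th_count}
Let $r=2$ and $\kappa<1$. Assume (\ref{balance}), (\ref{indep}), (\ref{drift}), and suppose that the relay solution does not fade. Then there are $c,c_*,C>0$ such that for large $\lambda$
\begin{align}
N_\lambda(2Q_{n+1})&\leqslant S_n+C\ln\lambda&&\text{if }Q_{n+1}\leqslant c\lambda,\label{N_up}\\
N_\lambda(2Q_{n+1})&\geqslant c_*S_n-C\ln\lambda&&\text{if }Q_{n+1}\leqslant c\sqrt\lambda.\label{N_low}
\end{align}
If $K\leqslant1$, one can take $c_*=1$.
\end{theorem}

\begin{proof}
We estimate the number $Z_n$ of active indices in the block $[2Q_n,2Q_{n+1})$. Omitting a bounded number of blocks, we may assume that $Q_n\geqslant k_0$ and $Q_na_{k_0}\geqslant\max\mu$. Let $n$ be even. The odd case follows by changing the signs of $z$ and $\omega$, which exchanges $\gamma_+$ and $\gamma_-$. Write
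$$
Q=Q_n,\quad P=P_n,\quad M=c_{n+1},\quad \delta=Q\omega-P>0,\quad x=Qz,\quad Y=\mu(x)/\gamma_- .
$$
Then $M<1/(Q\delta)<M+2$, and
\begin{equation}\label{Qm}
Qm_k=\min\{\psi(x+k\delta+i):\ i\equiv kP\ (\mathrm{mod}\ Q)\}.
\end{equation}
We take $c$ so small that $4Q_{n+1}\leqslant\lambda$ and $\varepsilon Q_{n+1}\leqslant1$. In particular, $Q\varepsilon\leqslant1/M$.

\smallskip
1. \emph{Rounds.} Call $R_j=[jQ,(j+1)Q)$, $0\leqslant j\leqslant2M+1$, the $j$-th round. The rounds with $j\geqslant2$ cover the block. Put $\mu_j=\mu(x+j/M)$ and $\tilde a_j=Qa_{jQ}$. In $R_j$ we have $k\delta=j/M+O(1/M)$, and $kP$ takes every residue modulo $Q$ once. So (\ref{Qm}) gives three facts.

(i) $\min_{k\in R_j}Qm_k=\mu_j+O(1/M)$.

(ii) For $0\leqslant V\leqslant Q$, the number of $k\in R_j$ with $Qm_k\leqslant V$ lies between $V/C-C$ and $C(V+1)$.

(iii) For any fixed $C_1$, only $O(1)$ rounds contain two indices with $Qm_k\leqslant\mu_j+C_1/M$.

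Fact (iii) is trivial for bounded $M$. For large $M$, the two indices correspond to values of $\psi$ on opposite sides of zero. This forces $x+j/M$ to lie within $O(1/M)$ of a maximum point of $\mu$.

\smallskip
2. \emph{A rough bound for one round.} Call an index $k\in[k_0,\lambda]$ \emph{heavy} if $a_k\geqslant\max\{2m_k,4\varepsilon/\kappa_0\}$. For such an index $a_{k+1}\leqslant(1-\kappa_0/4)a_k$. So there are at most $C\ln\lambda$ heavy indices altogether.

Let $H_j$ be the number of heavy indices in $R_j$, and let $H=H_1+\dots+H_{2M}$. Take $j\geqslant2$. If $\tilde a_j$ exceeds a large constant, then every $k\in R_{j-1}$ with $Qm_k\leqslant\tilde a_j/2$ is heavy, because the level does not increase. By (ii), in all cases
\begin{equation}\label{rough}
\tilde a_j\leqslant C(1+H_{j-1}).
\end{equation}
An active index $k\in R_j$ satisfies
\begin{equation}\label{act}
Qm_k\leqslant\tilde a_j+1/M .
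\end{equation}
By (ii) again, $R_j$ contains at most $C(1+H_{j-1})$ active indices.

Put $E_n=1+\ln M+H$. The heavy indices counted in $H$ lie in $[Q_n,3Q_{n+1})$. Since $Q_{n+2}\geqslant2Q_n$, these intervals have bounded overlap, and there are $O(\ln\lambda)$ blocks. Also $\prod_{i\leqslant n}c_{i+1}\leqslant Q_{n+1}$. Summing over the blocks under consideration, we get
\begin{equation}\label{errors}
\sum E_n\leqslant C\ln\lambda .
\end{equation}

\smallskip
3. \emph{The upper bound.} Apply (\ref{W}) and (\ref{rec}) at the index of $R_j$ with the least $m_k$. By (i) and monotonicity of the level,
$$
\tilde a_j-\tilde a_{j+1}\geqslant\kappa_0(\tilde a_{j+1}-\mu_j)-C/M .
$$
Since $|\mu_{j+1}-\mu_j|\leqslant C/M$, this gives
$$
\tilde a_{j+1}-\mu_{j+1}\leqslant\frac{\tilde a_j-\mu_j}{1+\kappa_0}+\frac CM .
$$
We iterate, starting from (\ref{rough}) with $j=2$, and obtain
\begin{equation}\label{track}
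\tilde a_j\leqslant\mu_j+\frac CM\quad\text{for}\quad j\geqslant j_1:=2+\Big\lceil\frac{\ln(M(1+H))}{\ln(1+\kappa_0)}\Big\rceil .
\end{equation}
Note that $j_1\leqslant CE_n$.

By (i), (\ref{act}), (\ref{track}) and monotonicity, a round with $j\geqslant j_1$ can contain an active index only if
$$
\mu_j\leqslant\min_{j_1\leqslant i\leqslant j}\mu_i+C/M .
$$
The point $x+j/M$ moves to the right in steps $1/M$ and covers a distance at most $3$. The inequality can hold during the first descent of the tent from height $\mu_{j_1}$ to zero, which takes $M\mu_{j_1}/\gamma_-+O(1)$ steps. It holds for only $O(1)$ other values of $j$, near the starting point and near the zeros of $\mu$. Since $\mu_{j_1}\leqslant\mu(x)+Cj_1/M$, there are at most $MY+Cj_1$ such rounds.

By (iii), all but $O(1)$ of these rounds contain at most one active index. For the exceptions and for the rounds with $j<j_1$ we use step 2. The result is $Z_n\leqslant MY+CE_n$. Together with (\ref{errors}), this proves (\ref{N_up}).

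\smallskip
4. \emph{The lower bound for arbitrary $K$.} In the range of (\ref{N_low}) we can make $\varepsilon Q_{n+1}^2$ as small as we wish by decreasing $c$. We show that $Z_n\geqslant c_*MY-CE_n$. This is trivial if $j_1>M/2$, so let $j_1\leqslant M/2$. By (\ref{lower}) and (i),
$$
\tilde a_{j_1}\geqslant\vartheta\mu(x)-Cj_1/M .
$$
There is $j_2\in[j_1,j_1+M]$ with $\mu_{j_2}\leqslant C/M$, and then $\tilde a_{j_2}\leqslant C/M$ by (\ref{track}).

The indices from $j_1Q$ to $j_2Q$ belong to the block. By (\ref{silent}), the silent ones together lower $Qa_k$ by at most $CQQ_{n+1}\varepsilon\leqslant C/M$. By (\ref{W}), (\ref{rec}), (i) and (\ref{track}), each active one lowers it by at most $C/M$. Hence $Z_n\geqslant c_*MY-Cj_1$, and (\ref{N_low}) follows from (\ref{errors}).

\smallskip
5. \emph{The lower bound for $K\leqslant1$.} Let $i_*$ be the integer with $-1\leqslant x+i_*<0$. Put $\zeta_k=-(x+i_*+k\delta)$, so that $Y\leqslant\zeta_0\leqslant1$. Consider the indices $k$ with
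$$
kP\equiv i_*\ (\mathrm{mod}\ Q),\qquad 0\leqslant\zeta_k\leqslant Y-Q\delta .
$$
They lie in $[Q,1/\delta]$, and there are at least $Y/(Q\delta)-2$ of them. So at least $MY-3$ of them lie in the block. For such an index, $Qm_k\leqslant\gamma_-\zeta_k$.

We claim that $Qm_{k'}\geqslant\gamma_-(\zeta_k+Q\delta)$ for $0\leqslant k'<k$. Consider a term of (\ref{Qm}) for the index $k'$. If $i>i_*$, the term is at least $\mu(x)=\gamma_-Y$. If $i=i_*$, then $k'\leqslant k-Q$, and the term equals $\gamma_-\zeta_{k'}$. If $i<i_*$, the term is at least $\gamma_-(\zeta_k+1)$. The claim holds in each case. The same lower bound holds for $Qa_{k_0}\geqslant\mu(x)$.

Now (\ref{lower}) with $\vartheta=1$ gives $a_k\geqslant m_k+\gamma_-\delta-k\varepsilon$. This exceeds $m_k+\varepsilon$, because $\delta>1/(2Q_{n+1})$, $k<2Q_{n+1}$, and $\varepsilon Q_{n+1}^2$ is small. So all these indices are active, and $Z_n\geqslant MY-3$. Summation gives (\ref{N_low}) with $c_*=1$.
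\end{proof}

It remains to find the typical size of $S_n$. The next lemma is a weighted form of Khinchin's law \cite{Kh35}, and we prove it by his truncation method.

\begin{lemma}\label{lem_S}
If $(\omega,z)$ has a probability density, then $S_n/(n\ln n)\to1/(4\ln2)$ in probability.
\end{lemma}

\begin{proof}
The ratio $\gamma_+/\gamma_-$ is fixed, so $S_n$ depends only on $\omega$ and $z$ modulo $1$. Convergence in probability is preserved on passing to an absolutely continuous measure. We may therefore take $\omega$ with the Gauss distribution, and $z$ uniform and independent of $\omega$.

Then the $c_i$ are identically distributed, with $\mathsf P(c_i\geqslant k)=\log_2(1+1/k)$. They are exponentially $\psi$-mixing \cite[Ch.~1]{IK}. In particular, $|\operatorname{Cov}(U,V)|\leqslant Ce^{-c|i-j|}\,\mathsf EU\,\mathsf EV$ for bounded nonnegative functions $U$ of $c_i$ and $V$ of $c_j$, $i\ne j$.

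Put $X=n\sqrt{\ln n}$ and replace each $c_i$ by $\hat c_i=\min\{c_i,X\}$. This changes $S_n$ with probability $O(n/X)=o(1)$. We have $\mathsf E\hat c_i\sim\ln n/\ln2$ and $\mathsf E\hat c_i^2\leqslant CX$. Since
$$
\int_0^1\mu(x)\,dx=\frac{\gamma_+\gamma_-}{2(\gamma_++\gamma_-)},
$$
we get $\mathsf EY_i+\mathsf EY_{i+1}=1/2$. This is the point at which the parameters of the model cancel. The truncated sum $\hat S_n$ therefore has mean $(1+o(1))\,n\ln n/(4\ln2)$.

As a function of $z$, $Y_i$ has Lipschitz constant $CQ_i$, and $Y_j$ has period $1/Q_j$. So for $i\leqslant j$
$$
|\operatorname{Cov}(Y_i,Y_j)|\leqslant CQ_i/Q_j\leqslant C2^{-(j-i)/2}.
$$
Hence the conditional variance of $\hat S_n$ given $\omega$ is at most $C\sum_{i\leqslant n}\hat c_{i+1}^2$, which has mean $O(nX)$. By mixing, the variance of $\mathsf E(\hat S_n\mid\omega)$ is also $O(nX)$. Since $nX=o(n^2\ln^2n)$, Chebyshev's inequality completes the proof.
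\end{proof}

We can now prove Theorem~\ref{th_main}(b). By L\'evy's theorem \cite[Ch.~4]{IK}, $n^{-1}\ln Q_n\to\pi^2/(12\ln2)$ almost surely. Fix $\nu\in(0,1/2)$ and put
$$
n_\pm=\Big\lfloor(1\pm\nu)\frac{6\ln2}{\pi^2}\ln\lambda\Big\rfloor .
$$
Then $Q_{n_\pm+1}=\lambda^{(1\pm\nu)/2+o(1)}$. By part (a), with probability tending to one there is no active cycle with index $2Q_{n_++1}$ or greater. So Theorem~\ref{th_count} gives, with probability tending to one,
$$
c_*S_{n_-}-C\ln\lambda\leqslant N_\lambda\leqslant S_{n_+}+C\ln\lambda .
$$
Here $c_*>0$ and $C<\infty$ may depend on $(T,\theta)$, but not on $\lambda$ or $\nu$. By Lemma~\ref{lem_S},
$$
\frac{S_{n_\pm}}{\ln\lambda\,\ln\ln\lambda}\longrightarrow(1\pm\nu)\frac{6\ln2}{\pi^2}\cdot\frac1{4\ln2}=(1\pm\nu)\frac3{2\pi^2}
$$
in probability. This gives the order of $N_\lambda$. If $K\leqslant1$, then $c_*=1$, and letting $\nu\to0$ gives the limit. \qed

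\section{Conclusion}

The bounded lifetime of the fading mode found in \cite{PZ} depends on the periodicity of the input. With $r\geqslant2$ incommensurate drivers and $\kappa<1$, the relay neuron fires forever for an open set of data. Under the assumptions of Theorem~\ref{th_main}, the smooth neuron is silenced by its drift after a time of order $\lambda^{1-1/r}$. For two drivers its spikes are counted by the continued fraction of the ratio of the periods. A large partial quotient produces a long train of spikes, and such trains account for the factor $\ln\ln\lambda$.

Several questions remain open. We have not treated the critical value $\kappa=1$, and we have not determined the order of $N_\lambda$ for $r\geqslant3$. For two drivers and $\kappa<1<K$ we know the order of $N_\lambda$ but not the constant. Finally, for two drivers and $\kappa>1$ we do not know whether almost every relay solution fades. By Theorem~\ref{th_relay}(c), this can fail for three drivers.

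\end{document}
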